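\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Hardness Proof for Time-constrained Adaptive Influence
Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In time-constrained adaptive influence maximization, seed users are selected
while a cascade unfolds, and only the users reached before a deadline count.
Tong, Wang, Dong and Li showed that an optimal policy is hard to compute even
when the optimal seed nodes are easy to find. In this paper, we give a short
proof of that theorem in a stronger form: two seeds and two diffusion rounds
suffice, and the hard decision is the very first one. We also revisit their
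separate lower bound on the adaptive gap. Its printed value,
$(e^2-2)/(e-1)$, comes from a miscalculated limit, and we do not prove it. A
four-node example proves the smaller constant that their calculation actually
yields.
\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{nfluence} maximization (\textbf{IM}) asks for a few seed users
whose cascade reaches as much of a social network as possible \cite{kempe}. In
adaptive influence maximization (\textbf{AIM}), later seeds may depend on the
results of earlier ones \cite{golovin}. Adding a deadline gives the
Time-constrained Adaptive Influence Maximization (\textbf{TAIM}) problem of Tong
\textit{et al.} \cite{tong}.

\textbf{Problem Formulation.} A policy has $K$ seeds and $T$ diffusion rounds,
and it must decide both when to seed and whom to seed. The second question is
hard for the same reason as in IM. The hardness theorem of
\cite[Lemma~1]{tong}, which we take as the main result of that paper, says that
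the first question is hard in its own right.

\textbf{A Key Observation.} A policy that waits will see the feedback and then
take the best available node, so the value of waiting is the expectation of a
maximum. Suppose that the first seed misses a uniformly random set $X$ of
vertices of a graph, and that the second seed can cover both ends of any one
edge. The best edge is easy to find once $X$ is known. However, it covers two
missed vertices exactly when $X$ is not independent. The value of waiting
therefore counts independent sets, and it remains only to offer an adjustable
reward for not waiting.

\textbf{Contributions.} The results are as follows.
\begin{itemize}
\item We prove the hardness theorem of \cite{tong} at full strength, and already
for $T=K=2$. The proof compares two exact numbers. Its only outside ingredient
is the classical \#P-completeness of counting independent sets.
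\item We show that the argument for the gap bound of \cite[Lemma~2]{tong} gives
about $1.154$, not $3.14$, and that no instance with its budget can give more
than $2$. We prove the bound $7/6$ with four nodes. We neither prove nor refute
the printed bound.
\end{itemize}

\textbf{Roadmap.} Sec.~\ref{sec:related} reviews earlier work, and
Sec.~\ref{sec:pre} fixes the model. Sec.~\ref{sec:theory} contains the results,
and Sec.~\ref{sec:con} closes the paper. The hardness proof is given in full in
the Appendix.

\section{Related Work}\label{sec:related}
\textbf{IM, AIM, and TAIM.} IM is NP-hard \cite{kempe}, and evaluating the
influence of a given seed set is \#P-hard \cite{cww}. Golovin and Krause
\cite{golovin} analyzed AIM through adaptive submodularity, which can fail under
a deadline \cite{vaswani}. The closest work to ours is the reduction in
\cite{tong}, and we know of no other proof of its theorem. That reduction starts
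from s-t connectedness. It uses a deadline that grows with the input, a padding
path, two small probabilities, and four groups of nodes with calibrated sizes,
and it compares two policies up to $O(1)$ terms and rounding. We keep its
outline: force the first seed, let two timings of the second seed compete, and
apply binary search. The gadget and the source of the hardness are different.

\textbf{Counting and Two-stage Decisions.} Encoding independent sets by fair
coins is standard. Po\v{z}ar \cite{pozar} uses it to show that three-round
influence is \#P-hard to evaluate, and notes that two-round influence is easy.
Shen \textit{et al.} \cite{shen} reduce the equivalent monotone 2-CNF counting
problem to Shapley values of two-round cascades. The principle that an easy
second-stage optimization can have a \#P-hard expectation is familiar from
stochastic programming \cite{dyer,hkw}.

\textbf{Adaptive Gap.} Without a deadline, Chen and Peng \cite{chenpeng} proved
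a lower bound of $e/(e-1)$. De Azevedo and Hennebelle \cite{azevedo} recently
raised it to $(3+\sqrt5)/2\approx2.618$. Whether the gap is bounded by a
constant is open.

\section{Preliminaries}\label{sec:pre}
We use the model of \cite{tong}.

\subsection{Diffusion Model}
A network is a directed graph $G=(V,E)$ with a probability $p_e\in(0,1]$ on each
edge, given as a fraction in binary. Each edge is independently \textit{live}
with probability $p_e$. In a diffusion \textit{round}, each node that has just
become active tries its edges to inactive nodes, and it activates the heads of
the live ones. The state of an edge is observed when the edge is tried.

\subsection{Seeding Process and Policy}
\begin{definition}[\textbf{Seeding Process}]
For $j=1,\dots,T$, some nodes are selected as seeds and become active in
\textit{step} $j$, after which round $j$ takes place. At most $K$ seeds are
selected in total. The \textit{influence} is the final number of active nodes.
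\end{definition}

Thus a node $w$ is active at the end if and only if, for some $j$,
\begin{equation}\label{eq:reach}
\begin{gathered}
\text{a seed of step $j$ has a live path to $w$}\\
\text{with at most $T-j+1$ edges.}
\end{gathered}
\end{equation}

\begin{definition}[\textbf{Policy}]
A \textit{policy} chooses the seeds of each step from the current state, which
consists of the active nodes, the observed edges, the remaining rounds and the
remaining budget. It is \textit{polynomial-time computable} if this choice can
be computed in polynomial time from the instance and the state. It is
\textit{non-adaptive} if it selects all its seeds in step~1.
\end{definition}

\begin{definition}[\textbf{Seeding Pattern}]
The \textit{seeding pattern} lists the number of seeds selected in each step.
\end{definition}

Leftover budget can be spent in the last step without loss. For $T=K=2$, the
patterns to consider are therefore $(2,0)$, $(1,1)$ and $(0,2)$.

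\subsection{Problem Formulation}
\begin{problem}[\textbf{TAIM}]
Given a network, $T$ and $K$, find a policy with the largest expected influence.
\end{problem}

\begin{problem}[\textbf{s-t Connectedness, Decision Version}]\label{prob:st}
Given a directed graph, two nodes $s$ and $t$, and an integer $k$, decide
whether at most $k$ subsets of the edges contain a path from $s$ to $t$.
\end{problem}

For a simple undirected graph $F$, let $i(F)$ be the number of its independent
sets, including the empty set.

\begin{fact}[Valiant \cite{valiant}; Provan and Ball \cite{provan}]
\label{fact:count}
Computing $i(F)$ is \#P-complete under polynomial-time Turing reductions.
\end{fact}

In \cite{valiant}, which is also the source of the hardness of s-t
connectedness, this fact appears as counting the solutions of a monotone 2-CNF
formula.

\section{Theoretical Analysis}\label{sec:theory}
\subsection{Hardness}
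The following theorem separates the choice of the nodes from the choice of the
pattern. Its last sentence is the statement of \cite[Lemma~1]{tong}.

\begin{theorem}\label{thm:main}
Given a graph $F$ with $n$ vertices and an integer $0\le k<2^n$, one can build
in polynomial time a TAIM instance with $T=K=2$ such that:
\begin{enumerate}
\item[(a)] for each seeding pattern, the optimal seed nodes can be computed in
polynomial time;
\item[(b)] every optimal policy selects exactly one seed in step~1 if
$i(F)\le k$, and exactly two otherwise.
\end{enumerate}
Consequently, computing an optimal policy is \#P-hard. In particular, even on
instances whose optimal seed nodes are computable in polynomial time, no optimal
policy is polynomial-time computable unless Problem~\ref{prob:st} can be solved
in polynomial time.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

\begin{remark}
Neither parameter can be lowered. If $T=1$ or $K=1$, no feedback arrives before
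the last seed is selected, so by (\ref{eq:reach}) it is optimal to spend the
whole budget in step~1. Also, the competing patterns in Theorem~\ref{thm:main}
are $(2,0)$ and $(1,1)$, which are fixed in advance. Hence finding the best
static pattern is \#P-hard as well.
\end{remark}

\subsection{Adaptive Gap}
This subsection is independent of Theorem~\ref{thm:main}. For a given instance,
let $A_{opt}$ and $N_{opt}$ be the best expected influence of an arbitrary
policy and of a non-adaptive policy, respectively. The \textit{adaptive gap} is
the supremum of $A_{opt}/N_{opt}$ over all instances.

In \cite[Lemma~2]{tong}, the gap is stated to be at least
$(e^2-2)/(e-1)\approx3.14$. The argument takes $K=2$ on a directed path with
edge probability $p=1-1/N$, and it arrives at the adaptive and non-adaptive
values
\begin{align*}
\Delta_{ad}&=2N(1-p^{2N-1})-(2N-1)p^{2N}+2p^{2N-1},\\
\Delta_{non\text{-}ad}&=2N(1-p^N)+p^N.
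\end{align*}
Since $p^N\to1/e$, their ratio tends to
\begin{equation}\label{eq:limit}
\frac{2-4e^{-2}}{2-2e^{-1}}=\frac{e^2-2}{e(e-1)}\approx1.154.
\end{equation}
The printed constant is thus too large by a factor of $e$ for this argument.
The next lemma, whose analogue without a deadline is known \cite{azevedo}, shows
that no example with $K\le3$ can repair it.

\begin{lemma}
Every TAIM instance satisfies $A_{opt}\le K\cdot N_{opt}$.
\end{lemma}
\begin{proof}
Credit each active node to one seed. A node activated by seeding is credited to
itself, and any other active node inherits the credit of one neighbor that
activated it. Suppose that an inactive node $v$ is selected in a step that
begins with active set $A$. Every node credited to $v$ is reached from $v$ by a
live path that has at most $T$ edges and avoids $A$. No edge leaving a node
outside $A$ has been tried, so these edges keep their original distribution
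given the history. The conditional expected credit of $v$ is therefore at most
the expected influence of seeding $v$ alone in step~1, which is at most
$N_{opt}$. Now sum over the at most $K$ seeds.
\end{proof}

The corrected constant (\ref{eq:limit}) follows from a very small example.

\begin{lemma}
The adaptive gap is at least $7/6>\frac{e^2-2}{e(e-1)}$, already for $T=K=2$.
\end{lemma}
\begin{proof}
Take a path $x\to y\to z$ with probabilities $1/2$ and $1$, and an isolated node
$w$. The seed pairs $\{x,y\}$, $\{x,w\}$ and $\{y,w\}$ each have expected
influence $3$, and the pairs containing $z$ have at most $5/2$. So $N_{opt}=3$.
An adaptive policy can select $x$ first, and then select $y$ if $y$ is still
inactive and $w$ otherwise. It reaches three or four nodes with equal
probability, so $A_{opt}\ge7/2$.
\end{proof}

\begin{remark}
A larger bound can be imported from AIM with full-adoption feedback, where each
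cascade is observed to its end before the next seed is selected. There the gap
over directed networks is at least $(3+\sqrt5)/2$ \cite[Theorem~4]{azevedo}. An
optimal policy in that model needs only the active set and the remaining budget,
and each cascade ends within $|V|$ rounds. It can therefore be run in TAIM with
$T=K|V|$, a deadline that does not affect non-adaptive policies. So the TAIM gap
is also at least $(3+\sqrt5)/2$. This is the best bound we know, and it falls
short of $3.14$.
\end{remark}

\section{Conclusion}\label{sec:con}
Deciding when to seed is \#P-hard with two seeds and two rounds, even when
deciding whom to seed is easy. The reason is that the value of one round of
feedback can count the independent sets of a graph. Whether the adaptive gap
reaches the value printed in \cite{tong} remains, to our knowledge, open.

\appendices
\section{Proof of Theorem~\ref{thm:main}}
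Let $F$ have $n$ vertices and $m$ edges, and put
\[
q=1-\frac{k+1/2}{2^n}\in(0,1),\qquad L=n+m+6.
\]

\textbf{Reduction.} Set $T=K=2$. The network contains the vertices of $F$ as
nodes, but not the edges of $F$. We add the following.
\begin{itemize}
\item A node $a$, with an edge of probability $1/2$ to each vertex of $F$, and
$L$ paths $a\to c_j\to d_j$ whose edges have probability $1$.
\item For each edge $e$ of $F$, a node $v_e$ with edges of probability $1$ to
the two ends of $e$.
\item A separate path $b\to b'\to b''$ with probabilities $1$ and $q$.
\end{itemize}
There are $2L+n+m+4$ nodes and $q$ has $n+1$ binary digits, so the construction
takes polynomial time.

\textbf{The First Seed.} A policy that selects $a$ in step~1 activates at least
$2L+1$ nodes. Under any other policy, each seed reaches at most one $d_j$ by
(\ref{eq:reach}). At least $L-2$ nodes then stay inactive, and the influence is
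at most $L+n+m+6=2L$. Hence every optimal policy selects $a$ in step~1, and so
does the best policy with pattern $(2,0)$ or $(1,1)$.

Let $X$ be the set of vertices of $F$ that $a$ fails to activate. It is a
uniformly random subset, and it is observed in round~1. Define the \textit{gain}
of the second seed as the number of nodes that it reaches by the deadline and
$a$ does not. The influence of $a$ alone is common to all remaining policies, so
it suffices to compare expected gains. A node other than $b$ and the $v_e$ gains
at most $2$ in either step and in every outcome.

\textbf{Seeding Now.} In step~1, the node $b$ has expected gain $2+q$, and each
$v_e$ has expected gain $1+\frac12+\frac12=2$. The best choice is $b$, with
expected gain
\begin{equation}\label{eq:now}
2+q=3-\frac{k+1/2}{2^n}.
\end{equation}

\textbf{Waiting.} In step~2, the node $b$ gains $2$, because $b''$ is now out of
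reach, and $v_e$ gains $1+|e\cap X|$. If $X$ contains an edge $e$, the best
choice is $v_e$, with gain $3$. Otherwise $X$ is independent, and a best choice
is $b$, with gain $2$. The expected gain is
\begin{equation}\label{eq:wait}
3-\Pr[X\text{ is independent}]=3-\frac{i(F)}{2^n}.
\end{equation}

\textbf{Comparison.} The last two paragraphs give the optimal seed nodes for the
patterns $(2,0)$ and $(1,1)$ explicitly. Under $(0,2)$ there is no feedback and
only one round, so we can try all pairs $S$: a node $w\notin S$ stays inactive
with probability $\prod_{u\in S:\,(u,w)\in E}(1-p_{(u,w)})$. This proves~(a).

The value (\ref{eq:wait}) is strictly larger than (\ref{eq:now}) if $i(F)\le k$,
and strictly smaller otherwise. This proves~(b).

Finally, by (b), one evaluation of an optimal policy at the initial state
decides whether $i(F)\le k$. Binary search then finds $i(F)$ with $n$
evaluations, so computing an optimal policy is \#P-hard by
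Fact~\ref{fact:count}. If this could be done in polynomial time, every \#P
function would be computable in polynomial time. The number of edge subsets
containing an $s$-$t$ path is such a function, and comparing it with the given
threshold solves Problem~\ref{prob:st}. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{kempe} D.~Kempe, J.~Kleinberg, and \'E.~Tardos, ``Maximizing the spread
of influence through a social network,'' in \emph{Proc. KDD}, 2003,
pp.~137--146.
\bibitem{golovin} D.~Golovin and A.~Krause, ``Adaptive submodularity: Theory and
applications in active learning and stochastic optimization,'' \emph{J. Artif.
Intell. Res.}, vol.~42, pp.~427--486, 2011.
\bibitem{tong} G.~Tong, R.~Wang, Z.~Dong, and X.~Li, ``Time-constrained adaptive
influence maximization,'' arXiv:2001.01742, 2020.
\bibitem{cww} W.~Chen, C.~Wang, and Y.~Wang, ``Scalable influence maximization
for prevalent viral marketing in large-scale social networks,'' in \emph{Proc.
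KDD}, 2010.
\bibitem{vaswani} S.~Vaswani and L.~V.~S. Lakshmanan, ``Adaptive influence
maximization in social networks: Why commit when you can adapt?''
arXiv:1604.08171, 2016.
\bibitem{pozar} M.~Po\v{z}ar, ``Highly scalable influence maximization: All
marginal gain estimates for the cost of one,'' arXiv:2611.36498, 2026.
\bibitem{shen} F.~Shen, A.~Gilad, and S.~Roy, ``Efficient Shapley-based
influence attribution in social networks,'' arXiv:2605.28086, 2026.
\bibitem{dyer} M.~Dyer and L.~Stougie, ``Computational complexity of stochastic
programming problems,'' \emph{Math. Program.}, vol.~106, no.~3, pp.~423--432,
2006.
\bibitem{hkw} G.~A. Hanasusanto, D.~Kuhn, and W.~Wiesemann, ``A comment on
`Computational complexity of stochastic programming problems',''
\emph{Math. Program.}, vol.~159, pp.~557--569, 2016.
\bibitem{chenpeng} W.~Chen and B.~Peng, ``On adaptivity gaps of influence
maximization under the independent cascade model with full-adoption feedback,''
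in \emph{Proc. ISAAC}, 2019.
\bibitem{azevedo} G.~de~Azevedo and U.~Hennebelle, ``Adaptivity gaps for
influence maximization: Percolation and depletion,'' arXiv:2611.39973, 2026.
\bibitem{valiant} L.~G. Valiant, ``The complexity of enumeration and reliability
problems,'' \emph{SIAM J. Comput.}, vol.~8, no.~3, pp.~410--421, 1979.
\bibitem{provan} J.~S. Provan and M.~O. Ball, ``The complexity of counting cuts
and of computing the probability that a graph is connected,'' \emph{SIAM J.
Comput.}, vol.~12, no.~4, pp.~777--788, 1983.
\end{thebibliography}
\end{document}
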